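\documentclass[11pt]{article}
\usepackage{amsmath, amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\begin{document}

\title{The Cost of Targeting Infinitely Many Contrasts\\ of the Causal Dose Response Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference on a causal dose response function can be based on its inner products with a large class of test functions. Hudson et al.\ (2023) estimate these contrasts with a one-step estimator and with a targeted minimum loss-based (TML) estimator, and state that the same assumptions make both asymptotically linear. We ask whether the two are interchangeable, and find that they are not. If the class has bracketing entropy exponent $p<2$ and the initial outcome regression has error $\epsilon_n$, targeting adds a remainder of order $\epsilon_n n^{-1/(2+p)}$. A suitably stopped update attains this order. In the worst case no stopping rule improves on it, even in a randomized trial with known exposure density. The problem arises already for the class of threshold functions, where the TML error can be almost as large as $n^{-1/3}$ while the one-step estimator remains $n^{1/2}$-consistent. In contrast, we prove that targeting over a second-order Sobolev class is valid at any polynomial rate $\epsilon_n$ that meets the usual product condition. A small change to the update removes the extra remainder for every class.
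\end{abstract}

\section{Introduction}

With a continuous exposure, the causal dose response function cannot be estimated at the parametric rate in a nonparametric model. Its inner products with fixed test functions, which we call contrasts, can be. Westling (2022) tests whether the curve is flat by estimating its contrasts with all threshold functions. Hudson et al.\ (2023) allow a general class $\cH$ of test functions and invert the resulting test to obtain confidence bands. Osom et al.\ (2026) carry this way of testing to other function-valued parameters.

Hudson et al.\ (2023) offer two estimators of the contrasts. The one-step estimator corrects each contrast separately. The TML estimator moves the outcome regression along a single path until all the efficient influence function equations are nearly solved, so that all estimated contrasts come from one curve. Their Theorems 1 and 2 give the two estimators the same guarantee. In particular, both are described as doubly robust: the outcome regression may converge slowly if the exposure density is estimated well. It is natural to ask whether infinitely many equations can really be solved at no cost.

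The existing theory does not settle this. Analyses of infinite-dimensional targeting typically place their empirical process conditions on the \emph{updated} estimator (van der Laan and Gruber, 2016; Cai and van der Laan, 2020; Cho et al., 2024). Liu et al.\ (2026) derive existence, termination and efficiency of a targeting path from conditions on the initial estimator, but for a scalar target. Other work targets a finite-dimensional approximation of growing size (L.\ van der Laan et al., 2024; Rodriguez et al., 2026). We know of no result that identifies the accuracy of the initial estimator that is necessary and sufficient for targeting over an infinite class.

In this paper, we determine that accuracy under a bracketing entropy condition. Targeting behaves as though the exposure density had an additional error of $n^{-1/(2+p)}$, the usual rate for estimating a function in a class with entropy exponent $p$. It follows that Theorem 2 of Hudson et al.\ (2023), in the arXiv version of June 2023, does not hold as stated. Its assumptions concern the initial estimator, and its proof applies them to the updated one. We also study separately the two classes used in their simulations, and find that they behave differently.

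Several ideas in our arguments are borrowed. The extra remainder is an own-observation bias, of the kind studied by Newey and Robins (2018) and Cattaneo et al.\ (2019). Our bound on the stopping time uses the potential argument familiar from multicalibration (H\'ebert-Johnson et al., 2018). For threshold functions we use the link between forward stagewise regression and the lasso (Hastie et al., 2007), which leads to least squares under a total variation constraint (Mammen and van de Geer, 1997).

Section 2 defines the estimators and explains how they differ. Section 3 contains the main results, and Section 4 gives a modified update. Section 5 discusses limitations. All proofs are in the Appendix.

\section{Overview}

\subsection{The One-Step and Targeted Estimators}

We observe $n$ independent copies of $(W,A,Y)\sim P_0$, where $W$ is a covariate, $A\in[0,1]$ is the exposure and $Y$ is a bounded outcome. Let $Q_0(w,a)=E_0[Y\mid W=w,A=a]$, and let $g_0(a|w)$ be the conditional density of the exposure. Under the standard causal assumptions, the dose response function is $\theta_0(a)=E_0[Q_0(W,a)]$. The contrasts are
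\[
\psi_0(h)=\mathrm{Cov}_0\{\theta_0(A),h(A)\},\qquad h\in\cH .
\]
We take the null curve to be flat, since any other null curve cancels from the difference between the two estimators.

We identify a function with the vector of its values at the observations. Products of vectors are coordinatewise, $P_n$ is the sample average, and $\bar h=h-P_nh$. We write $\ip{v}{v'}=P_n(vv')$ and $\|v\|_n^2=\ip vv$, and $\|v\|_D^2=\ip{Dv}{v}$ for a positive vector $D$. The norm $\|\cdot\|$ is that of $L_2(P_0)$.

Given initial estimators $Q_n$ and $g_n$, set
\[
\theta_n(a)=n^{-1}\sum_{j}Q_n(W_j,a),\qquad r_n(w,a)=\frac{n^{-1}\sum_j g_n(a|W_j)}{g_n(a|w)},
\]
and define three vectors:
\[
y_i=r_n(W_i,A_i)\{Y_i-Q_n(W_i,A_i)\},\qquad D_i=r_n(W_i,A_i)^2,\qquad \rho_i=n^{-1}\sum_j r_n(W_j,A_i).
\]
The one-step estimator is $\psi_n^{\rm I}(h)=\ip{\theta_n+y}{\bar h}$.

The TML estimator replaces $Q_n$ by $Q_n+r_nf$, where $f$ is a function of the exposure. Let $K\subset\mathbb R^n$ be the closed convex hull of $\{\pm\bar h:h\in\cH\}$. Put
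\[
\sigma(v)=\sup_{h\in\cH}|\ip{v}{\bar h}|=\max_{v'\in K}\ip{v}{v'},
\]
and let $\partial\sigma(v)$ be the set of maximizers in $K$. After the update, the largest violation of the efficient influence function equations is $\sigma(y-Df)$, which we call the score. The universal least favorable submodel of Hudson et al.\ (2023) always moves toward a most violated equation:
\begin{equation}\label{path}
f_0=0,\qquad \dot f_t\in\partial\sigma(s_t)\ \text{ for almost every }t,\qquad s_t=y-Df_t .
\end{equation}
The convex hull makes their definition precise when several directions tie. The TML estimator at time $t$ is $\psi^{\rm II}_{n,t}(h)=\ip{\theta_n+\rho f_t}{\bar h}$. Given a tolerance $\tau_n$, the path is stopped at
\[
\beta_n=\inf\{t:\sigma(s_t)\le\tau_n\}.
\]
Hudson et al.\ (2023) use a tolerance of order $(n\log n)^{-1/2}$.

The next lemma shows that the path is well defined and that it stops.

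\begin{lemma}
For every $y$ and every positive $D$, (\ref{path}) has a unique Lipschitz solution, which is the limit of the Euler scheme as the step size tends to zero. Both $\sigma(s_t)$ and $\|s_t\|_{1/D}$ are nonincreasing, and
\[
f_t\in tK,\qquad \|f_t\|_D\le 2\|y\|_{1/D},\qquad \|\dot f_t\|_D\le \|y\|_{1/D}/t,\qquad \sigma(s_t)\le\|y\|_{1/D}^2/(2t).
\]
Moreover, every $z$ with $\sigma(z)\le\tau_n/2$ satisfies
\begin{equation}\label{fejer}
\beta_n\le\|y-z\|_{1/D}^2/\tau_n,\qquad \|f_{\beta_n}\|_D\le2\|y-z\|_{1/D}.
\end{equation}
\end{lemma}

\subsection{How the Estimators Differ}

The quantity we study is
\begin{equation}\label{gap}
\Delta_n(t):=\sup_{h\in\cH}|\psi^{\rm II}_{n,t}(h)-\psi^{\rm I}_n(h)|=\sigma(y-\rho f_t)=\sigma\{s_t-(\rho-D)f_t\}.
\end{equation}
Targeting makes the first part, $s_t$, small. If $g_n=g_0$, then $\rho-D$ has approximately mean zero given the exposure, so the second part would be negligible for a fixed $f$ of small norm. However, $f_t$ is fitted to the same observations. Correcting a poor initial estimator can require a long path, along which $f_t$ becomes correlated with $\rho-D$.

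Hudson et al.\ (2023) make two assumptions. Their Assumption B1 asks that one $P_0$-Donsker class contain, with probability tending to one, the efficient influence functions of all contrasts at both the truth and the initial estimate. Their Assumption B2 asks that $Q_n$ and $g_n$ be consistent in $L_2(P_0)$ and that $\int|Q_n-Q_0||g_n-g_0|\,dP_0=o_P(n^{-1/2})$. If $g_n=g_0$, neither assumption requires a polynomial rate for $Q_n$. Their two theorems would then give $\Delta_n(\beta_n)=o_P(n^{-1/2})$.

\section{The Cost of Targeting}

\subsection{An Upper Bound}

Our positive results use the following assumptions, in which $B$ is a constant.

\begin{itemize}
\item[] \textbf{Assumption C1.} $Q_n$ and $g_n$ are nonrandom, $|Y|\le B$, $|Q_n|\le B$, and $B^{-1}\le g_0,g_n\le B$.
\item[] \textbf{Assumption C2.} $\|Q_n-Q_0\|\le\epsilon_n$ and $\|g_n-g_0\|\le\delta_n$.
\item[] \textbf{Assumption C3.} The class $\cH$, which may depend on $A_1,\dots,A_n$, lies in a fixed convex symmetric class of functions bounded by $B$ whose $L_2(P_0)$ bracketing entropy at scale $x$ is at most $Bx^{-p}$, for some $p\in(0,2)$.
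\end{itemize}

By conditioning, Assumption C1 covers estimators fitted on an independent sample. Assumption C3 implies the Donsker property. It holds with $p=1$ for threshold functions (van der Vaart and Wellner, 1996, Theorem 2.7.5), and with $p=1/2$ for a second-order Sobolev ball (Birman and Solomjak, 1967). Define
\[
\nu_n=n^{-1/(2+p)},\qquad \bar\epsilon_n=\epsilon_n+n^{-1/2}\big\{1+(n^{1/2}\tau_n)^{-p/(2-p)}\big\}.
\]
For the tolerances below, $\bar\epsilon_n$ exceeds $\epsilon_n$ by at most $n^{-1/2}$ times a power of $\log n$.

\begin{theorem}
Under Assumptions C1--C3, if $\tau_n\ge c(n\log n)^{-1/2}$ for some $c>0$, then $\|f_{\beta_n}\|_n=O_P(\bar\epsilon_n)$ and
\[
\Delta_n(\beta_n)=O_P\Big(\tau_n+\frac{\bar\epsilon_n^2\nu_n^2}{\tau_n}+\bar\epsilon_n\delta_n\Big).
\]
\end{theorem}

When $\epsilon_n\nu_n\ge n^{-1/2}$, the choice $\tau_n=\epsilon_n\nu_n$ gives
\[
\Delta_n(\beta_n)=O_P\{\epsilon_n(\delta_n+\nu_n)\}.
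\]
This is the usual doubly robust remainder with $\nu_n$ added to the error of the exposure density.

\subsection{A Matching Lower Bound}

Our lower bounds all use one \emph{stratified trial}. The covariate $W$ is $\pm1$ with equal probability, and
\[
g_0(a|w)=1+w/2\ \text{ for } a\le1/2,\qquad g_0(a|w)=1-w/2\ \text{ for } a>1/2 .
\]
The design is known, so $g_n=g_0$. The next theorem shows that no point on the path avoids the term $\epsilon_n\nu_n$.

\begin{theorem}
Consider the stratified trial with any bounded outcome. Let $p\in(0,2)$, and suppose that $\epsilon_n\to0$ and $\epsilon_n/\nu_n\to\infty$ along an infinite set of sample sizes. There are a fixed class $\cH$ and a sequence $Q_n$, satisfying Assumptions C1--C3, B1 and B2, such that along a subsequence of these sample sizes
\[
P_0\Big\{\inf_{t\ge0}\Delta_n(t)\ge\epsilon_n\nu_n/25\Big\}\to1 .
\]
In this example $\sup_{h\in\cH}|\psi_n^{\rm I}(h)-\psi_0(h)|=O_P(n^{-1/2})$.
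\end{theorem}

Together, the two theorems answer our question.

\begin{corollary}
Fix $p\in(0,2)$ and $\epsilon_n\to0$.
\begin{enumerate}
\item If $\epsilon_n=o(n^{-p/(4+2p)})$, $\delta_n\to0$ and $\epsilon_n\delta_n=o(n^{-1/2})$, there is a tolerance $\tau_n=o(n^{-1/2})$ for which $\Delta_n(\beta_n)=o_P(n^{-1/2})$ whenever Assumptions C1--C3 hold.
\item If $\epsilon_n$ is not $o(n^{-p/(4+2p)})$, there is an example satisfying Assumptions C1--C3, B1 and B2, with $\delta_n=0$, in which no stopping rule gives $\Delta_n=o_P(n^{-1/2})$.
\end{enumerate}
\end{corollary}

The critical exponent $p/(4+2p)$ tends to $1/4$ as $p$ tends to $2$. Hence no rate $n^{-\gamma}$ with $\gamma<1/4$ suffices for all Donsker classes, however well the exposure density is known.

The failure affects testing. In Theorem 2, take a flat curve and let $n^{1/2}\epsilon_n\nu_n\to\infty$. A test that compares $\sup_h|\psi^{\rm II}_{n,t}(h)|$ with a critical value of order $n^{-1/2}$ then has type-1 error tending to one along the subsequence.

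\subsection{Threshold and Sobolev Classes}

The class in Theorem 2 is built for the purpose. We now show that the phenomenon also occurs for the class of Westling (2022). Up to scale, the same $K$ is generated by the bounded monotone functions that Hudson et al.\ (2023) suggest in their conclusion.

\begin{theorem}
Consider the stratified trial with $Y=Q_0(W,A)$ and $\cH=\{a\mapsto 1(a\le a_0):a_0\in[0,1]\}$. Let $\epsilon_n=n^{-\gamma}$ with $\gamma>0$. Every nonrandom sequence with $\|Q_n-Q_0\|_\infty\le\epsilon_n$ satisfies Assumptions B1 and B2, and its one-step estimator is $n^{1/2}$-consistent uniformly over $\cH$. Furthermore, for some $c>0$:
\begin{enumerate}
\item Every such sequence has $\Delta_n(\epsilon_nn^{2/5})=O_P(\epsilon_nn^{-2/5})$.
\item Some such sequence has $\inf_{t\ge0}\Delta_n(t)\ge c\,\epsilon_nn^{-2/5}$ with probability tending to one.
\item If $\gamma<1/10$, some such sequence has, with probability tending to one,
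\[
\Delta_n(t)\ge c\,n^{-1/3-5\gamma/3}\quad\text{for all $t$ with }\sigma(s_t)\le n^{-1/2}.
\]
\end{enumerate}
\end{theorem}

In this noise-free trial the critical exponent is therefore exactly $1/10$. Below it, insisting that the influence function equations be solved can make the error almost as large as $n^{-1/3}$.

The class $\cH_\kappa$ that Hudson et al.\ (2023) implement consists of trigonometric series with unit empirical variance and $\int (h'')^2\le\kappa$. For this class, Theorem 1 would still ask for a rate faster than $n^{-1/10}$. A finer argument, using the smoothness of the test functions, removes that requirement.

\begin{theorem}
Suppose that Assumptions C1 and C2 hold, and that $\cH$, which may depend on $A_1,\dots,A_n$, lies in $\{h:\|h\|_\infty\le B,\ \int_0^1(h'')^2\le B\}$. Let $\tau_n$ be of order $(n\log n)^{-1/2}$. If $(\epsilon_n+\delta_n)\log n\to0$ and $\epsilon_n\delta_n=o(n^{-1/2})$, then $\Delta_n(\beta_n)=o_P(n^{-1/2})$.
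\end{theorem}

This justifies targeting over $\cH_\kappa$, for fixed $\kappa$, with any number of basis functions.

\section{Implementation of a Modified Update}

Identity (\ref{gap}) suggests a remedy: run the same algorithm with $\rho$ in place of $D$. Let $f'_0=0$ and $\dot f'_t\in\partial\sigma(y-\rho f'_t)$, and stop when $\sigma(y-\rho f_t')$ first falls to $\tau_n$ or below. Each step requires the same maximization over $\cH$ as before.

\begin{proposition}
For every bounded class $\cH$ and every $\tau_n>0$, the modified path stops in finite time, at $f'$ say. The plug-in estimator based on $Q_n+r_nf'$ is within $\tau_n$ of $\psi_n^{\rm I}$, uniformly over $\cH$. Under the conditions of Theorem 1, $\|f'\|_n=O_P(\bar\epsilon_n)$.
\end{proposition}

All estimated contrasts still come from one outcome regression, and with $\tau_n=o(n^{-1/2})$ they are asymptotically linear whenever the one-step estimator is. The modified fit need not solve the influence function equations. Like the original linear update, it does not enforce bounds on the outcome.

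\section{Conclusion}

Targeting an infinite class of contrasts can cost rate double robustness. Under a bracketing condition, the worst-case cost is the error of the outcome regression multiplied by $n^{-1/(2+p)}$. It can be avoided by using a second-order Sobolev class or by changing the weights in the update.

Our results have three limitations. The lower bounds use initial estimators whose errors oscillate rapidly in the exposure, and we do not claim that any particular learning algorithm produces such errors. The upper bounds assume that the initial estimators come from an independent sample. Finally, for threshold functions in general models, with outcome noise and errors measured in $L_2$, we have only placed the critical exponent between $1/10$ and $1/6$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Birman, M.~S. and Solomjak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mathematics of the USSR-Sbornik} \textbf{2}, 295--317.
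\item Brezis, H. (1973). \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland.
\item Cai, W. and van der Laan, M.~J. (2020). One-step targeted maximum likelihood estimation for time-to-event outcomes. \emph{Biometrics} \textbf{76}, 722--733.
\item Cattaneo, M.~D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} \textbf{86}, 1095--1122.
\item Cho, B., Mukhin, Y., Gan, K., and Malenica, I. (2024). Kernel debiased plug-in estimation. \emph{International Conference on Machine Learning}.
\item Hastie, T., Taylor, J., Tibshirani, R., and Walther, G. (2007). Forward stagewise regression and the monotone lasso. \emph{Electronic Journal of Statistics} \textbf{1}, 1--29.
\item H\'ebert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{International Conference on Machine Learning}.
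\item Hudson, A., Geng, E.~H., Odeny, T.~A., Bukusi, E.~A., Petersen, M.~L., and van der Laan, M.~J. (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.
\item Liu, Y., Lopatto, P., and Malenica, I. (2026). One-step TMLE for weighted average treatment effects. arXiv:2604.00198.
\item Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. \emph{Annals of Statistics} \textbf{25}, 387--413.
\item Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Osom, A., Shojaie, A., and Hudson, A. (2026). A general nonparametric framework for testing hypotheses about function-valued parameters. arXiv:2604.20045.
\item Rodriguez, V., Diaz-Ordaz, K., Lehmann, B., and van der Laan, M.~J. (2026). Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.
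\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge University Press.
\item van der Laan, L., Carone, M., and Luedtke, A. (2024). Combining T-learning and DR-learning: a framework for oracle-efficient estimation of causal contrasts. arXiv:2402.01972.
\item van der Laan, M.~J. and Gruber, S. (2016). One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. \emph{International Journal of Biostatistics} \textbf{12}, 351--378.
\item van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. \emph{Journal of the American Statistical Association} \textbf{117}, 1551--1562.
\end{list}

\section*{Appendix}
\subsection*{Proofs of theoretical results}

We drop the subscript $n$ from $\epsilon,\bar\epsilon,\delta,\nu,\tau,\beta$. The letters $c,C$ denote positive constants and $L$ denotes an $O_P(1)$ variable; all three may change from line to line. Inequalities are asserted on events with probability tending to one. We use two results of van de Geer (2000, Lemmas 5.13 and 8.4), both for $0<p<2$. Their bounds depend only on the constants in their hypotheses.

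\begin{itemize}
\item[(E1)] If a uniformly bounded class contains $0$ and has bracketing entropy at most $Cx^{-p}$, then all its members satisfy $|(P_n-P_0)v|\le L(n^{-1/2}\|v\|^{1-p/2}+\nu^2)$.
\item[(E2)] Let $u_1,\dots,u_n$ be independent, centered and uniformly bounded. Suppose that a fixed subset of $\mathbb R^n$ is bounded in $\|\cdot\|_n$ and has entropy at most $Cx^{-p}$ in that norm. Then the supremum of $n^{1/2}|\ip uv|/\|v\|_n^{1-p/2}$ over this set has sub-Gaussian tails, and in particular a bounded mean.
\end{itemize}

\noindent\textbf{Proof of Lemma 1.}
The inclusion $\dot s_t\in-D\,\partial\sigma(s_t)$ is the gradient flow of the convex function $\sigma$ for the norm $\|\cdot\|_{1/D}$. Such a flow exists and is unique, and $\sigma$ is nonincreasing along it. Its speed at time $t$ is at most $1/t$ times the initial distance to a minimizer (Brezis, 1973, Theorems 3.1 and 3.2). Since $0$ is a minimizer, this bounds $\|\dot f_t\|_D$. Convexity of $K$ gives $f_t\in tK$.

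For any $z$,
\[
\tfrac12\tfrac{d}{dt}\|s_t-z\|_{1/D}^2=-\ip{\dot f_t}{s_t-z}\le\sigma(z)-\sigma(s_t).
\]
Taking $z=0$ shows that $\|s_t\|_{1/D}$ is nonincreasing and gives the bounds on $\sigma(s_t)$ and on $\|f_t\|_D=\|y-s_t\|_{1/D}$. If $\sigma(z)\le\tau/2$, the right side is at most $-\tau/2$ before time $\beta$. Hence $\|s_\beta-z\|_{1/D}^2+\beta\tau\le\|y-z\|_{1/D}^2$, which gives (\ref{fejer}).

Finally, the interpolated Euler path $\tilde f$ with step $d$ satisfies $\ip{\dot{\tilde f}_t}{y-D\tilde f_t}\ge\sigma(y-D\tilde f_t)-Cd$. It follows that $\frac{d}{dt}\|\tilde f_t-f_t\|_D^2\le2Cd$, which proves convergence. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem 1.}
Let $r(w,a)=E_0[g_n(a|W)]/g_n(a|w)$, and define $r_0$ in the same way from $g_0$. Second moment calculations show that $r_n-r$ and the vector with entries $\rho_i-\int r(w,A_i)\,dP_0(w)$ both have $\|\cdot\|_n$-norm $O_P(n^{-1/2})$. Also,
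\[
E_0[r(W,a)]-E_0[r^2\mid A=a]=E_0[r(r_0-r)\mid A=a],
\]
and $\|r-r_0\|\le C\delta$. With $u=E_0[r^2\mid A]-r^2$, we therefore have
\begin{equation}\label{decomp}
\|\rho-D-u\|_n=O_P(\delta+n^{-1/2}),\qquad E_0[u\mid A]=0 .
\end{equation}

Let $\mathcal V$ consist of the functions $h-m$, where $h$ is in the fixed class of Assumption C3 and $|m|\le B$. Its closure in $\mathbb R^n$ contains $K$. Products of two members of $\mathcal V$ and one fixed bounded function satisfy the hypothesis of (E1). Note that $n^{-1/2}x^{1-p/2}\le\nu x+\nu^2$. Applying (E1) to the squares $v^2$ thus gives $\|v\|\le2\|v\|_n+L\nu$ on $\mathcal V$. Put $\zeta=r(Y-Q_0)$. Since $\zeta$ and $u$ are centered given $A$, (E1) now yields
\begin{equation}\label{mod}
|\ip{\zeta}{v}|\le L(n^{-1/2}\|v\|_n^{1-p/2}+\nu^2),\qquad \sigma(uv)\le L(\nu\|v\|_n+\nu^2),\qquad v\in K .
\end{equation}

We next construct $z$ for Lemma 1. Set $\eta=\{Ln^{-1/2}(\tau/4)^{-p/2}\}^{2/(2-p)}$, which is $O_P(\bar\epsilon)$. Young's inequality and $\nu^2=o(\tau)$ give $\ip\zeta v\le\tau/2+\eta\|v\|_n$ on $K$. By the minimax theorem,
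\[
\min_{\|b\|_n\le\eta}\sigma(\zeta-b)=\max_{v\in K}\{\ip\zeta v-\eta\|v\|_n\}\le\tau/2 .
\]
Take $z=\zeta-b$ for a minimizing $b$. Since $\|y-\zeta\|_n=O_P(\epsilon+n^{-1/2})$, we have $\|y-z\|_n=O_P(\bar\epsilon)$. Then (\ref{fejer}) gives $\|f_\beta\|_n=O_P(\bar\epsilon)$ and $\beta=O_P(\bar\epsilon^2/\tau)$. By (\ref{gap}) and (\ref{decomp}),
\begin{equation}\label{reduce}
\Delta_n(\beta)\le\tau+\sigma(uf_\beta)+O_P\{\bar\epsilon(\delta+n^{-1/2})\}.
\end{equation}
As $f_\beta\in\beta K$, (\ref{mod}) gives $\sigma(uf_\beta)=O_P(\bar\epsilon\nu+\bar\epsilon^2\nu^2/\tau)$. The result follows because $n^{-1/2}\le\nu$ and $2\bar\epsilon\nu\le\tau+\bar\epsilon^2\nu^2/\tau$. \hfill$\square$

\medskip
\noindent\textbf{Facts about the stratified trial.}
The exposure is uniform on $[0,1]$. The ratio $r_0=1/g_0$ is independent of $A$ and equals $2/3$ or $2$ with probabilities $3/4$ and $1/4$. Thus $E_0r_0=1$, $E_0r_0^2=4/3$ and $u=4/3-r_0^2$. On each half of $[0,1]$, both $r_n/r_0$ and $\rho$ are constant, and
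\begin{equation}\label{trial}
r_n/r_0=1+O_P(n^{-1/2}),\qquad \rho=4/3+O_P(n^{-1/2}).
\end{equation}

In Theorems 2 and 3, the set $\{Q_n:n\ge1\}$ has polynomial covering numbers in the supremum norm, so it is Donsker. The influence function at the initial estimate is
\[
[\theta_n(A)-P_n\theta_n+r_n(W,A)\{Y-Q_n(W,A)\}]\,\bar h(A)
\]
plus a bounded function of the binary variable $W$, and the true influence function has the same form. Here $\theta_n$ is a convex combination of $Q_n(\pm1,\cdot)$. Sums and products of uniformly bounded Donsker classes are Donsker, so Assumption B1 holds. Assumption B2 holds because $g_n=g_0$ and $\epsilon\to0$.

In $\psi^{\rm I}_n(h)$, replace $\theta_n$, $r_n$ and $P_nh$ by $E_0Q_n(W,\cdot)$, $r_0$ and $P_0h$. This costs $O_P(n^{-1/2})$ uniformly in $h$. What remains is a sample mean with expectation $\psi_0(h)$. Hence (E1) shows that the one-step estimator is uniformly $n^{1/2}$-consistent.

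\medskip
\noindent\textbf{Proof of Theorem 2.}
\emph{Construction.} Choose sample sizes $n_2<n_3<\cdots$ from the given set. For $n=n_l$, put
\[
k=\lceil n\nu^2\rceil=\lceil\nu^{-p}\rceil,\qquad b=(2^{l+1}k/n)^{1/2},\qquad M=\epsilon(n/k)^{1/2}.
\]
Then $M\to\infty$. Let $n_l$ grow fast enough that $b\le2^{-l}$, $Mb\le2^{-l}$ and $\nu_{n_{l+1}}\le\nu_{n_l}/2$.

Divide $(2^{-l},2^{1-l}]$ into $k$ equal cells. Let $\varphi_{lj}$ equal $b$ on the first quarter of cell $j$ and $-b$ on the second quarter; these two quarters form the \emph{bulk}. Let it equal $1$ on an interval of length $1/n$ in the other half, the \emph{spike}, and $0$ elsewhere. The bulk and the spike each contribute $1$ to $n\int\varphi_{lj}^2$. Define
\[
\cH=\Big\{\sum_{l,j}\alpha_{lj}\varphi_{lj}:|\alpha_{lj}|\le1\Big\},\qquad Q_{n_l}=Q_0-M\sum_j\varphi_{lj}1_{\rm bulk},
\]
and put $Q_n=Q_0$ at all other sample sizes. Then $\|Q_{n_l}-Q_0\|=\epsilon$ and $\|Q_{n_l}-Q_0\|_\infty\le2^{-l}$.

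The class $\cH$ is convex, symmetric and bounded by one. Its level $l$ has an envelope of norm at most $2\nu_{n_l}$. Given $x>0$, use a single bracket for the levels with $\nu_{n_l}\le x$. At each other level, bracket the coefficients with mesh $(x/\nu_{n_l})^2$. Because $\nu_{n_l}$ decreases at least geometrically, the brackets have size at most $Cx$. The logarithm of their number is at most
\[
C\sum_{l:\,\nu_{n_l}>x}\nu_{n_l}^{-p}\log(3\nu_{n_l}^2/x^2)\le Cx^{-p}.
\]
So Assumption C3 holds.

\emph{Good cells.} Fix $n=n_l$ and write $\varphi_j=\varphi_{lj}$. Call $j$ good if the following hold, with sums taken over observations.
\begin{enumerate}
\item The spike contains exactly one observation, and it has $r_0=2$.
\item The sums of $\varphi_j^2$, $r_0\varphi_j^2$ and $r_0^2\varphi_j^2$ over the bulk are within $b^{1/2}$ of $1$, $1$ and $4/3$.
\item The sums of $\varphi_j$, $r_0^2\varphi_j$ and $r_0(Y-Q_0)\varphi_j$ are at most $M^{1/2}$ in absolute value.
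\end{enumerate}
The first condition has probability tending to $1/(4e)$, and for two distinct cells the joint probability tends to $1/(4e)^2$. The sums in the second condition have the stated means and variances $O(b^2)$. Those in the third have second moments $O(1)$. By the inequalities of Chebyshev and Markov, the proportion of good cells converges in probability to $1/(4e)$.

\emph{The path.} Write $f_t=\sum_{l',j}\alpha_{l'j}(t)\varphi_{l'j}-m_t$, where the sum runs over the functions that are nonzero on the sample. These have disjoint supports and vanish on $(1/2,1]$, so the representation is unique and $|m_t|\le C\|f_t\|_n$. By Lemma 1, the quantities $m_t$, $P_ns_t$ and $P_n(y-\rho f_t)$ are bounded uniformly in $t$. All terms due to centering are therefore $O(M^{1/2})$ in the following two identities, which hold uniformly over $t$ and good $j$:
\begin{align*}
n\ip{s_t}{\bar\varphi_j}&=\{1+o_P(1)\}M-\{4/3+4+o_P(1)\}\,\alpha_{lj}(t),\\
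n\ip{y-\rho f_t}{\bar\varphi_j}&=\{1+o_P(1)\}M-\{4/3+4/3+o_P(1)\}\,\alpha_{lj}(t).
\end{align*}
The coefficients in $\cH$ vary independently, so (\ref{path}) forces $\dot\alpha_{lj}=-1$ whenever the first expression is negative. As $\alpha_{lj}(0)=0$, we obtain $\sup_t\alpha_{lj}(t)\le\{3/16+o_P(1)\}M$. The second expression is therefore always at least $\{1/2-o_P(1)\}M$. Taking $h=\sum_{j\ \rm good}\varphi_j$ in (\ref{gap}) gives
\[
\inf_t\Delta_n(t)\ge\Big\{\frac1{8e}-o_P(1)\Big\}\frac{kM}{n}.
\]
Finally, $kM/n\ge\epsilon\nu$ and $8e<25$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary 1.}
The condition $\epsilon=o(n^{-p/(4+2p)})$ is the same as $\epsilon\nu=o(n^{-1/2})$. If it holds, apply Theorem 1 with $n^{1/2}\tau\to0$ sufficiently slowly. Otherwise $\epsilon\nu\ge cn^{-1/2}$ for infinitely many $n$. Along these, $\epsilon/\nu\to\infty$ because $\nu^2=o(n^{-1/2})$, and Theorem 2 applies. \hfill$\square$

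\medskip
\noindent\textbf{Proof of Theorem 3.}
Order the observations by exposure, and let $V(v)=\sum_i|v_{i+1}-v_i|$. Then $K=\{v:P_nv=0,\ V(v)\le1\}$. Call a vector a \emph{noise vector} if it differs by $O_P(n^{-1/2})$, in the supremum norm, from one whose entries are bounded, independent and centered given the exposures. By (\ref{trial}), $4/3-D$ and $\rho-D$ are noise vectors. For a noise vector $\chi$, (E2) with $p=1$ gives
\begin{equation}\label{bv}
|\ip{\chi}{v}|\le L\,(R\|v\|_n/n)^{1/2}\qquad\text{whenever }V(v)+\|v\|_n\le R .
\end{equation}
In particular, $\sigma(\chi)=O_P(n^{-1/2})$.

\emph{Step 1: comparison with least squares.} Let $\hat f_t$ minimize $\|f-y/D\|_D$ subject to $V(f)\le t$. Suppose that $\|y\|_\infty\le C\epsilon$ and $P_ny=O_P(\epsilon n^{-1/2})$. We claim that, for any $k\ge1$,
\begin{equation}\label{ls}
\sup_{t\le C\epsilon k}\|f_t-\hat f_t\|_n=O_P\{\epsilon(k/n)^{1/2}\}.
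\end{equation}

We first construct $\hat f_t$ explicitly. Start at the constant $P_ny/P_nD$. Let $\hat s=y-D\hat f$ and $S_j=\sum_{i\le j}\hat s_i$, so that $S_0=S_n=0$. While $\lambda=\max_j|S_j|$ is positive, call $j$ active if $|S_j|=\lambda$, and let $\omega_j$ be the sign of $S_j$. Put $\omega_0=\omega_n=0$. For consecutive indices $j<j'$ among $0$, $n$ and the active ones, move the coordinates $j<i\le j'$ with velocity proportional to
\[
(\omega_{j'}-\omega_j)\Big/\sum_{j<i\le j'}D_i ,
\]
and scale the whole velocity to have $V=1$. All active $|S_j|$ then fall at the same speed, and $S_n$ stays zero. So active indices remain active. Update the velocity whenever a new index becomes active, and stop moving when $\lambda=0$.

At an active $j$, the velocity multiplied by $\omega_j$ is nonnegative on the left and nonpositive on the right. Each difference $\hat f_j-\hat f_{j+1}$ therefore grows with sign $\omega_j$, and $V(\hat f_t)=t$ while $\lambda>0$. Summation by parts gives
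\[
n\ip{\hat s}{v}=\sum_{j<n}S_j(v_j-v_{j+1})\le\lambda V(v),
\]
with equality when $v$ is $\hat f_t$ or its velocity. The first equality shows that $\hat f_t$ is the constrained minimizer. The second shows that the centered velocity $v_t$ belongs to $\partial\sigma(\hat s_t)$.

Let $m_t=P_n\hat f_t$. Monotonicity of $\partial\sigma$ gives $\ip{\dot f_t-v_t}{D(f_t-\hat f_t)}\le0$, and hence
\[
\|f_t-\hat f_t\|_n\le C\Big(|m_0|+\int_0^t|\dot m_{t'}|\,dt'\Big).
\]
Here $m_0=O_P(\epsilon n^{-1/2})$. Since $P_n(D\hat f_t)$ is constant, $\dot m_t\,P_nD=\ip{4/3-D}{v_t}$. Also, $\hat f_t/t$ is the projection of $y/(tD)$ onto a fixed convex set containing $0$. Projections are nonexpansive, so $\|v_t\|_n\le C\epsilon/t$. Now (\ref{bv}) gives $|\dot m_t|\le L\{\epsilon/(nt)\}^{1/2}$, and integration proves (\ref{ls}).

\emph{Step 2: the upper bound.} Let $k=n^{2/5}$, $t=\epsilon k$ and $y^\circ=E_0[r_0(Q_0-Q_n)\mid A]$. Subtract $P_ny^\circ$ from both $y$ and $y^\circ$. This changes neither the path nor $\Delta_n$, and it makes Step 1 applicable.

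Let $f^\circ$ be the constrained minimizer for the data $(y^\circ,4/3)$ in place of $(y,D)$. It depends only on the exposures. Truncation does not increase $V$, so $\|f^\circ\|_\infty\le C\epsilon$. Adding the two optimality inequalities gives
\[
\|\hat f_t-f^\circ\|_D^2\le\ip{y-y^\circ+(4/3-D)f^\circ}{\hat f_t-f^\circ}.
\]
The first factor on the right is $\epsilon$ times a noise vector. So (\ref{bv}) and (\ref{ls}) yield $\|f_t-f^\circ\|_n=O_P\{\epsilon(k/n)^{1/3}\}$. Applying (\ref{bv}) to the vectors $(f_t-f^\circ)\bar h$ gives
\[
\sigma\{(\rho-D)(f_t-f^\circ)\}=O_P\{\epsilon(k/n)^{2/3}\}.
\]
Further, $\sigma\{(\rho-D)f^\circ\}=O_P(\epsilon n^{-1/2})$, and $\sigma(s_t)\le C\epsilon/k$ by Lemma 1. Part 1 follows from (\ref{gap}).

\emph{Step 3: an unfavorable initial estimator.} Let $k$ be even, with $n^{2/5}\le k=o(n^{1/2})$. Divide $[0,1]$ into $2k-1$ equal intervals, alternately called \emph{plateaus} and \emph{ramps}, beginning with a plateau. Let $\mu$ equal $3\epsilon,-3\epsilon,3\epsilon,\dots$ on the successive plateaus. On each ramp, let it run linearly between $\epsilon$ and $-\epsilon$, in the direction that makes $\mu$ monotone from one plateau to the next. Put $h_*(a)=1(a\le1/2)-1/2$ and
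\[
Q_0-Q_n=r_0\mu+\epsilon h_*u/r_0 .
\]
This difference is bounded by $7\epsilon$, so we replace $\epsilon$ by $\epsilon/7$ at the end. By (\ref{trial}),
\[
y=D\mu+\xi,\qquad \|\xi-\epsilon h_*u\|_\infty=O_P(\epsilon n^{-1/2}).
\]
We have $\int_0^1\mu=0$ and $\sup_a|\int_0^a\mu|\le C\epsilon/k$. Hence Step 1 applies, and
\begin{equation}\label{score}
\sigma(s_t)\le\sigma(y)\le C\epsilon/k\qquad\text{for all }t .
\end{equation}

Let $T=V(\mu)=6\epsilon(k-1)$. For a plateau $I$, let $\kappa_I$ have the sign of $\mu$ on $I$, with modulus $1$ for the two end plateaus and $2$ for the others. Define
\[
q=\sum_I\frac{\kappa_I1_I}{P_n(D1_I)},\qquad q^\circ=\sum_I\frac{\kappa_I1_I}{P_n1_I}.
\]
Both $\ip{Dq}{f}$ and $\ip{q^\circ}{f}$ are signed sums of differences between successive plateau averages of $f$. They are therefore at most $V(f)$. Equality holds if $f$ is constant on the plateaus and monotone between them in the same directions as $\mu$.

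Every plateau contains a number of observations of order $n/k$. So $q$ and $q^\circ$ have modulus of order $k$ on the plateaus, and variation at most $Ck^2$. Also $P_nq^\circ=0$, and a second moment calculation gives $\|q-\frac34q^\circ\|_n=O_P\{k(k/n)^{1/2}\}$. The projection of $\xi$ onto the span of the $k$ plateau indicators has norm $O_P\{\epsilon(k/n)^{1/2}\}$. Since $q^\circ$ and $\mu$ depend only on the exposures, it follows that
\begin{equation}\label{small}
\ip\xi q=O_P(\epsilon kn^{-1/2}),\qquad \ip\xi\mu=O_P(\epsilon^2n^{-1/2}),\qquad P_nq=o_P(k).
\end{equation}

\emph{Step 4: early times.} Let $t_0=T-c_0\epsilon k$, with a small constant $c_0$ chosen in Step 5. For $t\le t_0$, both $\ip{Dq}{\mu-f_t}$ and $\ip{q^\circ}{\mu-f_t}$ are at least $c_0\epsilon k$. Use $(q-P_nq)/V(q)$ and $q^\circ/V(q^\circ)$ as elements of $K$. With (\ref{small}) and $\|s_t\|_n\le C\epsilon$, they show that $\sigma(s_t)$ and $\sigma(\mu-f_t)$ are at least $c\epsilon/k$. Since $y-\frac43\mu$ is $\epsilon$ times a noise vector, (\ref{gap}) and (\ref{trial}) give
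\begin{equation}\label{early}
\min\{\sigma(s_t),\Delta_n(t)\}\ge c\epsilon/k\qquad\text{for all }t\le t_0 .
\end{equation}

\emph{Step 5: late times.} Put $\Gamma(v)=\ip\xi v-\frac12\|v\|_D^2$ and $G=\epsilon^2(k/n)^{2/3}$. Note that $\hat f_t$ maximizes $\Gamma(f-\mu)$ subject to $V(f)\le t$, and that $\epsilon^2n^{-1/2}=o(G)$.

Divide each ramp into $m=\lceil(n/k)^{1/3}\rceil$ equal cells, and place on each cell a tent function $\phi_j$ of height $\epsilon/m$. By Chernoff's bound, each cell and its middle half contain a number of observations of order $n/(km)$. Given the exposures, the variables $\ip{\epsilon h_*u}{\phi_j}$ are independent and centered. They have bounded kurtosis and standard deviations of order $\epsilon^2m^{-1}(nkm)^{-1/2}$. Their absolute values thus have means of the same order, and Chebyshev's inequality gives $\sum_j|\ip{\epsilon h_*u}{\phi_j}|\ge cG$.

Let $v_*=c_1\sum_j\pm\phi_j$, with the signs of these variables. Then $\|v_*\|_D^2\le Cc_1^2G$. For a small constant $c_1\le1$, we therefore have
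\[
\Gamma(v_*)\ge cG ,
\]
and $\mu+v_*$ is still monotone on each ramp, with the same end values.

First let $t_0\le t\le T$, and put $x=(T-t)/\|q\|_D^2$. Choose $c_0$ so that $\|xq\|_\infty\le2\epsilon$. Then $\mu-xq+v_*$ is an equality case of Step 3, so its variation is $t$. Also $\ip{Dq}{\mu-\hat f_t}\ge T-t$, which implies $\|\hat f_t-\mu\|_D\ge\|xq\|_D$. The vectors $q$ and $v_*$ have disjoint supports. Comparing $\hat f_t$ with $\mu-xq+v_*$ and using (\ref{small}), we find
\[
\ip{\xi}{\hat f_t}\ge\ip{\xi}{\mu-xq}+\Gamma(v_*)\ge cG .
\]
By (\ref{bv}) and (\ref{ls}),
\[
\sup_{t\le T}|\ip{\xi}{f_t-\hat f_t}|=O_P\{\epsilon^2(k/n)^{3/4}\}=o_P(G).
\]
Hence $\ip{\xi}{f_t}\ge cG$ on $[t_0,T]$.

Now let $t\ge T$. We have $\Gamma(\hat f_T-\mu)\ge\Gamma(v_*)>0$, so (\ref{bv}) gives $\|\hat f_T-\mu\|_n=O_P\{\epsilon(k/n)^{1/3}\}$. With (\ref{ls}) and the last display, this shows that $\Gamma(f_T-\mu)\ge\Gamma(v_*)-o_P(G)$. Moreover,
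\[
2\Gamma(f_t-\mu)=\|\xi\|_{1/D}^2-\|s_t\|_{1/D}^2
\]
is nondecreasing in $t$ by Lemma 1. Thus $\ip\xi{f_t}\ge\ip\xi\mu+\Gamma(f_T-\mu)\ge cG$ for all $t\ge T$.

For $h=1(\cdot\le1/2)$, the bound $\|f_t\|_n\le C\epsilon$ gives $\ip{(\rho-D)f_t}{\bar h}=\epsilon^{-1}\ip\xi{f_t}+O_P(\epsilon n^{-1/2})$, uniformly in $t$. By (\ref{gap}),
\begin{equation}\label{late}
\Delta_n(t)\ge c\epsilon(k/n)^{2/3}-\sigma(s_t)\qquad\text{for all }t\ge t_0 .
\end{equation}

\emph{Step 6: choice of $k$.} The constants in (\ref{score}), (\ref{early}) and (\ref{late}) do not depend on $k$. Taking $k$ to be a sufficiently large multiple of $n^{2/5}$ proves part 2. For part 3, take $k$ to be a sufficiently small multiple of $\epsilon n^{1/2}$. By (\ref{early}), $\sigma(s_t)\le n^{-1/2}$ then forces $t>t_0$. So (\ref{late}) gives $\Delta_n(t)\ge c\epsilon^{5/3}n^{-1/3}-n^{-1/2}$, and the first term dominates when $\gamma<1/10$. \hfill$\square$

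\medskip
\noindent\textbf{Proof of Theorem 4.}
The Sobolev ball has entropy at most $Cx^{-1/2}$ in the supremum norm, so the proof of Theorem 1 applies with $p=1/2$. By (\ref{reduce}), it suffices to show that $\sigma(uf_\beta)=o_P(n^{-1/2})$. Lemma 1 gives $\beta\le T:=C(n\log n)^{1/2}$.

Condition on the exposures. Let $f^\circ_t$ solve (\ref{path}) with the data $y^\circ=E_0[r(Y-Q_n)\mid A]$ and $D^\circ=E_0[r^2\mid A]$. This path is now nonrandom. We have $\|y^\circ\|_n=O_P(\epsilon)$ and, by Lemma 1, $\|\dot f^\circ_t\|_n\le C\min(1,\|y^\circ\|_n/t)$. By Dudley's entropy bound in the supremum norm, the conditional mean of $\sigma(u\dot f_t^\circ)$ is at most $Cn^{-1/2}\|\dot f_t^\circ\|_n$. Therefore
\[
\sigma(uf^\circ_\beta)\le\int_0^T\sigma(u\dot f^\circ_t)\,dt=O_P\{n^{-1/2}(\epsilon\log n+n^{-1})\}=o_P(n^{-1/2}).
\]

It remains to treat $e_t=f_t-f_t^\circ$. Let $\Lambda=\sup_{t\le T}\|e_t\|_n$. Monotonicity of $\partial\sigma$ gives $\ip{\dot e_t}{De_t}\le\ip{\dot e_t}{y-y^\circ+(D^\circ-D)f_t^\circ}$. Integrating by parts,
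\begin{equation}\label{compare}
\tfrac12\|e_t\|_D^2\le\ip{e_t}{y-y^\circ}+\int_0^t\ip{e_t-e_{t'}}{(D^\circ-D)\dot f^\circ_{t'}}\,dt' .
\end{equation}

We need a uniform bound on $\dot f^\circ_t$. The members of $\mathcal V$ are uniformly Lipschitz. Each of $\lceil n^{3/4}\rceil$ equal subintervals of $[0,1]$ contains at least $cn^{1/4}$ exposures. Hence $\|v\|\le C(\|v\|_n+n^{-3/4})$ on $\mathcal V$. The Gagliardo--Nirenberg inequality gives $\|v\|_\infty\le C\|v\|^{3/4}$ on $\mathcal V$. It follows that $\|\dot f^\circ_t\|_\infty\le Ct^{-3/4}$ for $t\le T$.

The vectors $y-y^\circ$ and $D^\circ-D$ differ by $O_P(n^{-1/2})$, in $\|\cdot\|_n$, from vectors with bounded, conditionally independent and centered entries. Also, $e_t$ and $e_t-e_{t'}$ lie in $2TK$ and have norm at most $2\Lambda\le C$. By (E2), the first term on the right of (\ref{compare}) is at most $Ln^{-1/2}T^{1/4}\Lambda^{3/4}$. Applying (E2) separately for each $t'$, the integrand is at most
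\[
(X_{t'}+L)\,(t')^{-3/4}\,n^{-1/2}T^{1/4}\Lambda^{3/4},
\]
where $X_{t'}$ does not depend on $t$ and has bounded conditional mean. Integrating gives $\Lambda^2\le L(T/n)^{1/2}\Lambda^{3/4}$, so $\Lambda=O_P\{(T/n)^{2/5}\}$.

Finally, apply (E2) to products of two elements of $K$. This yields
\[
n^{1/2}\sigma(ue_\beta)\le L\,T^{1/4}\Lambda^{3/4}=O_P\{n^{-1/40}(\log n)^{11/40}\}=o_P(1),
\]
as required. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition 1.}
Lemma 1 applies with $\rho$ in place of $D$, so the path stops. The plug-in estimator based on $Q_n+r_nf'$ differs from $\psi_n^{\rm I}$ by at most $\sigma(y-\rho f')\le\tau$. The bound on $\|f'\|_n$ follows from (\ref{fejer}), with the vector $z$ constructed in the proof of Theorem 1. \hfill$\square$

\end{document}
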